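# A Fixed Order of Tests Matches Any Two-Class Naïve Bayes Decision Tree, Up to a Constant Factor in Expected Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree chooses both which test to run next and when to stop. We ask how much the first choice is worth under the Naïve Bayes (NB) assumption. For two classes, and finite-valued tests with arbitrary positive costs, it is worth at most a universal constant factor. Every tree can be replaced by one fixed order of tests with a randomized stopping rule, so that neither error probability increases and the expected cost under each class grows by at most that factor. Moreover, for each prior, a single order matches the accuracy of the optimal depth-$d$ tree for every $d$, using $O(d)$ tests in expectation. These are existence results, with large constants. They fail if expected cost is replaced by worst-case cost, or if one class is a mixture of two product distributions.

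## 1 Introduction

A clinic that follows a decision tree may send different patients to entirely different tests. A checklist is simpler: every patient takes the same tests in the same order, and leaves once the diagnosis is clear enough. A checklist seems much weaker than a tree, whose number of distinct tests can be exponential in its depth.

Farhangfar, Greiner, and Zinkevich (2008) compute optimal depth-$d$ trees for two classes under the NB assumption. Their *opt-feature list* records how the best final test changes with the posterior. They rule out the ordinary NB classifier as a competitor, since it reads every feature. But a classifier can also read its features in a fixed order and quit early. How much more must it pay to be as accurate as the tree?

We prove that a constant factor suffices. The constant does not depend on the number of tests, their costs, their distributions, or the error to be matched. No accuracy is lost. This requirement is the main difficulty: the tree may owe its advantage to rare branches that use specialized tests, and no test can be repeated.

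The proof builds the order in phases. Before a phase, different instances have different posteriors, and so prefer different tests. However, the posteriors at which further testing is worth more than a given amount form an interval. We use this to show that a bounded number of small sets of tests serves almost all instances at once.

Section 2 reviews related work. Section 3 describes the construction and ends with the two main theorems. Section 4 gives examples that mark their limits.

## 2 Literature Review

Sequential testing with a choice of experiments goes back to Chernoff (1959). Naghshvar and Javidi (2013) separate the benefit of adaptive stopping from that of adaptive selection, asymptotically as the penalty for an error grows. With two hypotheses and a fixed number of observations, adaptive selection can lower the error (Harrow *et al.* 2010) but not its asymptotic exponent (Hayashi 2009). Nuradha and Wilde (2025) give non-asymptotic bounds on the number of observations required. All of these works allow an experiment to be repeated independently. Here each test is available once, and we must match the tree's exact error probabilities.

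The closest result we know is due to Ghuge, Gupta, and Nagarajan (2022). They show that, for evaluating a linear threshold function of independent bits *with certainty*, a fixed order comes within a constant factor of the best tree in expected cost. Such a bound is false for general Boolean functions (Hellerstein *et al.* 2022). The NB classifier thresholds a sum, so certain evaluation corresponds to trees that are as accurate as reading every feature. Our Theorem 1 covers trees of every accuracy, and implies their constant gap for threshold functions. Their order can be computed efficiently, which we do not claim for ours. Even evaluating the value of information in an NB model is #P-hard (Krause & Guestrin 2009).

We borrow several tools. Phases with geometrically growing budgets are standard, and appear in Ghuge *et al.* Interleaving orders by cost appears in Allen *et al.* (2017). Passing from a weighted Bayes problem to separate error and cost guarantees follows Wald and Wolfowitz (1948). We also use a concentration-function inequality of Esseen (1968).

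## 3 FixOrder Construction

### 3.1 Foundations

There are two classes $b\in\{0,1\}$ and a finite set $\mathcal F$ of finite-valued features, which are independent under each class distribution $P_b$. Feature $F$ costs $c(F)>0$, and costs add over sets and paths. A tree never repeats a feature on a path, so there are finitely many trees. We write $\mathrm{err}_b(T)$ and $\mathrm{cost}_b(T)$ for the error probability and expected cost of $T$ under $P_b$.

A tree *follows* an ordering of $\mathcal F$ if each of its paths tests an initial segment of that ordering, in order. A *fixed-order policy* is one ordering together with a distribution over trees that follow it. The tree is drawn independently of the instance.

For now, assume that all outcome probabilities are positive. We remove this assumption by continuity below.

**States and risk:** A *state* is a vector $x=(x_0,x_1)$ of positive class weights. Its *$b$-mass* is $x_b$ and its *mass* is $|x|=x_0+x_1$. An outcome $f$, of a set of features or of a path, leads to the state $x^f=(x_0P_0(f),\,x_1P_1(f))$.

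Fix error penalties $u_0,u_1>0$. Stopping at $x$ with the better label loses $\rho(x)=\min(u_0x_0,u_1x_1)$. If the features in $U$ are available and the first $d$ units of cost are free, the least possible loss is
$$R_d(U,x)=\min_{T\text{ over }U}\ \sum_{\pi}\Big[\rho(x^\pi)+(c(\pi)-d)_+\,|x^\pi|\Big],$$
where $\pi$ ranges over the root-to-leaf paths of $T$. We call $d$ the *allowance*.

For $A\subseteq U$, summing over the outcomes $f$ of $A$ gives
$$\sum_f R_d(U\setminus A,x^f)\le R_d(U,x),\qquad \sum_f\rho(x^f)\le\rho(x).\tag{1}$$
For the first inequality, substitute the values $f$ into an optimal labeled tree. This preserves its predictions and does not raise its costs. The second holds because $\rho$ is a minimum of linear functions.

**One phase:** Fix an allowance $d>0$ and a *fee* $\Lambda>0$. We compare $R_d$ with the following alternative. Read a fixed set $S\subseteq U$ for free. Then either stop, or pay the fee and continue with allowance $3d$. The *excess* loss of this alternative is
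$$\Delta(U,S,x)=\sum_f\min\Big\{\rho(x^f),\ R_{3d}(U\setminus S,x^f)+\Lambda|x^f|\Big\}-R_d(U,x),$$
where $f$ ranges over the outcomes of $S$. Define the *gain* $G(U,x)=\rho(x)-R_d(U,x)\ge0$. From (1) and $R_{3d}\le R_d$ we obtain:

- **(a)** $\Delta(U,S,x)$ does not increase when $S$ grows.
- **(b)** $\Delta(U,\emptyset,x)\le\min\{\Lambda|x|,\ G(U,x)\}$.
- **(c)** If $A\subseteq S$, then $\Delta(U,S,x)\le\sum_f\Delta(U\setminus A,S\setminus A,x^f)$, summed over the outcomes of $A$.

Our main task is to find one set $S$, of cost $O(d)$, whose excess per unit mass over a given collection of states is only a small fraction of the fee.

**Log-ratios:** All these quantities are homogeneous in $x$. We may therefore normalize a state to $(1,e^z)$ and denote it by its *log-ratio* $z$. Testing $F$ adds $X_F=\ln(P_1(F)/P_0(F))$ to $z$. We put $X_A=\sum_{F\in A}X_F$. After normalization, sums over outcomes become expectations under $P_0$.

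We have $\rho=\min(\rho_0,\rho_1)$, where $\rho_0(z)=u_0$ and $\rho_1(z)=u_1e^z$. Under $P_0$, both $\rho_0$ and $\rho_1$ are martingales as tests are performed.

Each labeled tree has a loss of the form $a+a'e^z$, with $a,a'\ge0$. Hence, for every allowance $D$,
$$\rho_1-R_D\ \text{ is nondecreasing in }z,\qquad \rho_0-R_D\ \text{ is nonincreasing in }z.\tag{2}$$
For the first claim, $\rho_1-R_D$ is the maximum of $0$ and the functions $(u_1-a')e^z-a$, and those with $a'>u_1$ can be dropped. The second claim is immediate.

The gain is the minimum of the two functions in (2), with $D=d$. It vanishes for large $|z|$, where no outcome can change the better label. So for $t>0$, the set $\{z:G(U,z)>t\}$ is a bounded open interval, possibly empty.

### 3.2 Implementation

Fix $\delta\in(0,\tfrac12)$, and set
$$M=\frac3\delta,\quad r=\Big\lceil\frac{4M}\delta\Big\rceil,\quad H=r+3,\quad \beta=\frac{\delta}{8M},\quad \eta=\frac{\delta}{16M^2},\quad \kappa=\frac{\beta}{2r}.$$
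Assume $\Lambda\le\eta d$. A feature is *cheap* if it costs at most $2d$. A set is *small* if its features are cheap and their total cost is at most $2rd$. In Lemmas 1–3, probabilities and expectations refer to $P_0$.

**Spreading the states:** We first read the features that fluctuate most per unit cost. This spreads the states over a range much wider than the fluctuations that remain.

Let $X_F'$ be an independent copy of $X_F$, and for $\sigma>0$ define
$$\nu_\sigma(F)=\mathbb E\min\{(X_F-X_F')^2/\sigma^2,\,1\}.$$
Esseen's inequality (Esseen 1968; Petrov 1995, Chapter 2) states that, for an absolute constant $C_E$ and independent summands,
$$\sup_a\ \Pr[a\le X_N\le a+\sigma]\le C_E\Big(\sum_{F\in N}\nu_\sigma(F)\Big)^{-1/2}.$$
Put $K_1=(C_EH/\delta)^2/\kappa$.

**Lemma 1.** *For every $U$ there are a set $N\subseteq U$ with $c(N)\le(K_1+2)d$, a scale $\sigma\ge0$, and, for each cheap $F\in U\setminus N$, a number $\mu_F$ and a set of outcomes called jumps, with the following properties.*

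1. *$X_N$ lies in any given half-open interval of length $H\sigma$ with probability at most $\delta$.*
2. *If $F$ does not jump, then $|X_F-\mu_F|\le2\sigma$.*
3. *Call a sequence of outcomes **typical** if it contains no jump and all partial sums of $X_F-\mu_F$ lie in $[-\sigma,\sigma]$. An adaptive procedure that always tests a small subset of $U\setminus N$ sees a typical sequence with probability at least $1-\beta$.*

*Proof.* Let $N(\sigma)$ consist of the cheap features of $U$ with $\nu_\sigma(F)\ge\kappa c(F)/d$. It shrinks as $\sigma$ grows, and is eventually empty.

Suppose first that $c(N(\sigma))\ge K_1d$ for some $\sigma>0$. By continuity there is a largest such $\sigma$. The features that satisfy the defining inequality strictly also satisfy it at a slightly larger scale, so together they cost less than $K_1d$. Form $N$ by adding to them further members of $N(\sigma)$, until the cost first reaches $K_1d$. Then $\sum_{F\in N}\nu_\sigma(F)\ge\kappa K_1$, and Esseen's inequality gives property 1.

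Otherwise take $N=\bigcup_{\sigma>0}N(\sigma)$, which costs less than $K_1d$, and set $\sigma=0$. Property 1 holds because the intervals are empty. In this case we read $\min\{y^2/\sigma^2,1\}$ as its limit $\mathbf 1[y\ne0]$.

In both cases, every remaining cheap feature has $\nu_\sigma(F)\le\kappa c(F)/d$. By averaging over $X_F'$, choose $a_F$ with
$$\mathbb E\min\{(X_F-a_F)^2/\sigma^2,1\}\le\kappa c(F)/d.\tag{3}$$
Say that $F$ jumps if $|X_F-a_F|>\sigma$. Let $\xi_F=(X_F-a_F)\mathbf 1[\text{no jump}]$ and $\mu_F=a_F+\mathbb E\xi_F$. Without a jump, $X_F-\mu_F=\xi_F-\mathbb E\xi_F$, which gives property 2.

Along an adaptive procedure, the sums of $\xi_F-\mathbb E\xi_F$ form a martingale. By a union bound and Doob's maximal inequality, the probability of an atypical sequence is at most the expected sum, over the tested features, of
$$\Pr[F\text{ jumps}]+\operatorname{Var}(\xi_F)/\sigma^2 .$$
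The second term is absent when $\sigma=0$. By (3), the sum is at most $2r\kappa=\beta$. ∎

Write $\mu(A)=\sum_{F\in A}\mu_F$. For $U'\subseteq U\setminus N$ and $t>0$, define
$$I(U',t)=\{z:\ G(U'\setminus A,\ z+\mu(A))>t\ \text{ for every small }A\subseteq U'\}.$$
At these log-ratios, the gain cannot be exhausted by using up a small set of features. As a finite intersection of open intervals, $I(U',t)$ is an open interval.

**Accumulating gains:** A gain that cannot be exhausted can be collected many times. The next lemma shows that a fixed set of tests can collect it.

**Lemma 2.** *Suppose $[z^*,z^*+H\sigma]\subseteq I(U',\delta\Lambda)$. There are small sets $B,B'\subseteq U'$ such that*
$$\mathbb E\,R_{3d}(U'\setminus B,\ z+X_B)\le\rho_1(z)-M\Lambda\quad\text{for all }z\ge z^*+H\sigma,$$
$$\mathbb E\,R_{3d}(U'\setminus B',\ z+X_{B'})\le\rho_0(z)-M\Lambda\quad\text{for all }z\le z^*.$$

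*Proof.* We construct $B$. Put
$$V(A,y)=\rho_1(y)-R_{3d}(U'\setminus A,y),\qquad s(y)=\rho_1(y)-\rho(y).$$
Both functions are nondecreasing in $y$, and $V\ge s\ge0$. Let $\bar z=z^*+(r+2)\sigma$. Since $\rho_1$ is a martingale, we need $\mathbb EV(B,z+X_B)\ge M\Lambda$ for all $z\ge\bar z+\sigma$.

If some small $A$ has $V(A,\bar z+\mu(A))\ge2M\Lambda$, then $B=A$ works, because its outcome is typical with probability at least $\frac12$. So assume that
$$V(A,\bar z+\mu(A))<2M\Lambda\quad\text{for all small }A.\tag{4}$$
For a cheap feature $F\in U'\setminus A$, define
$$J(A,F)=\mathbb E\big[\mathbf 1[F\text{ jumps}]\ V(A\cup\{F\},\ \bar z+\mu(A)+X_F)\big].$$

*Claim.* Let $A$ be small with $c(A)\le2(r-1)d$, and let $z^*\le y\le z^*+(r-1)\sigma$. There is a possibly empty sequence $F_1,\dots,F_j$ of distinct features of $U'\setminus A$, of total cost at most $2d$, such that, with $A_i=A\cup\{F_1,\dots,F_i\}$,
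$$\sum_{i=1}^jJ(A_{i-1},F_i)+s(y+\sigma+\mu(A_j))\ \ge\ s(y+\mu(A))+\delta\Lambda/2.\tag{5}$$

To prove the claim, let $T$ attain $R_d(U'\setminus A,y+\mu(A))$. Call $\rho_1$ minus the loss of $T$ its *profit*. Since $y\in I(U',\delta\Lambda)$, the profit exceeds $s(y+\mu(A))+\delta\Lambda$.

Run $T$, and interrupt it at the first node where one of the following holds, checked in this order:

1. The last feature jumped.
2. The sum of $X_F-\mu_F$ along the path has left $[-\sigma,\sigma]$.
3. The next test would bring the cost of the path above $2d$.
4. The node is a leaf.

Let $F_1,\dots,F_j$ be the random sequence tested, and $y'$ the log-ratio reached. The normalized loss of $T$ below this node is at least $R_{3d}(U'\setminus A_j,y')$. So the conditional profit is at most $V(A_j,y')$, and in case 4 it is at most $s(y')$. We bound the contribution of each case.

Before each test $F_i$, the log-ratio is at most $\bar z+\mu(A_{i-1})$. The outcome of $F_i$ is independent of the earlier outcomes. Hence case 1 contributes at most $\mathbb E\sum_iJ(A_{i-1},F_i)$.

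In cases 2 and 3 we have $y'\le y+3\sigma+\mu(A_j)\le\bar z+\mu(A_j)$. By (4), the conditional profit is then below $2M\Lambda$. Case 2 has probability at most $\beta$. If case 3 has probability $\theta$, raising the allowance from $d$ to $3d$ lowers the loss of $T$ by at least $d\theta$. Thus $d\theta\le V(A,y+\mu(A))<2M\Lambda$, and $\theta\le2M\eta$. Together these cases contribute at most
$$2M\Lambda(\beta+2M\eta)=\delta\Lambda/2.$$

Case 4 contributes at most $\mathbb E\,s(y+\sigma+\mu(A_j))$, since $s$ is nonnegative and nondecreasing. So (5) holds in expectation, and hence for some sequence. This proves the claim.

Apply the claim $r$ times, starting from $A=\emptyset$, enlarging $A$ each time, and taking $y=z^*,z^*+\sigma,\dots,z^*+(r-1)\sigma$. Concatenate the sequences into $F_1,\dots,F_n$. Let $B_i=\{F_1,\dots,F_i\}$ and $B=B_n$, which is small. The inequalities (5) telescope, giving
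$$\sum_{i=1}^nJ(B_{i-1},F_i)+s(\bar z+\mu(B))\ge r\delta\Lambda/2\ge2M\Lambda.$$

Now let $z\ge\bar z+\sigma$. By (1), $V(B_i,z+X_{B_i})$ is a nonnegative submartingale. Stop it at the first jump, or at time $n$. Consider the disjoint events "the first $i-1$ outcomes are typical and $F_i$ jumps", for $i\le n$, and "all $n$ outcomes are typical". Each prefix is typical with probability at least $1-\beta$, and a typical prefix $B_i$ ends at a log-ratio of at least $\bar z+\mu(B_i)$. Therefore
$$\mathbb EV(B,z+X_B)\ge(1-\beta)\Big[\sum_iJ(B_{i-1},F_i)+s(\bar z+\mu(B))\Big]\ge M\Lambda.$$

For $B'$, replace $\rho_1$ by $\rho_0$, start at the right end of the interval, and reverse every shift by $\sigma$. By (2), $V$ and $s$ are now nonincreasing, and the same argument applies. ∎

**Serving all states at once:** The lemmas so far control probabilities under $P_0$ only. We therefore first serve all states except a remainder of small $0$-mass.

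**Lemma 3.** *Let $\mathcal X$ be a finite collection of states of total mass at most 1. There are a set $S\subseteq U$ with $c(S)\le(K_1+2+20r)d$ and a finite collection $\mathcal Y$ of states such that, for all $S'\subseteq U\setminus S$,*
$$\sum_{x\in\mathcal X}\Delta(U,S\cup S',x)\le\delta\Lambda+\sum_{x\in\mathcal Y}\Delta(U\setminus S,S',x).$$
*The $0$-mass of $\mathcal Y$ is at most $16\delta$, and neither class has more mass in $\mathcal Y$ than in $\mathcal X$.*

*Proof.* A *node* is a pair $(U',x)$ of available features and a state. To *expand* it by $A\subseteq U'$ is to replace it by the nodes $(U'\setminus A,x^f)$. This preserves the mass of each class.

The set $S$ will be the union of all sets used below. By (c), it suffices to bound the total excess of the final nodes. By (a), we may bound each one using any available subset of $S$. Some nodes are *set aside*. At the end we expand these by the rest of $S$, and they form $\mathcal Y$.

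First expand every node by $N$. Call a collection of nodes with a common $U'$ *spread* if each half-open interval of log-ratios of length $H\sigma$ carries $0$-mass at most $\delta$. By Lemma 1, our collection is now spread. The property passes to subcollections. It also survives expansion by a common set, which replaces the distribution of $0$-mass by an average of its translates.

*Splitting at level $t$.* We use the following operation on a spread collection. Begin by setting aside the nodes with $|x|>x_0/\delta$. Their $0$-mass is at most $\delta$.

For each small $A\subseteq U'$, consider the interval $\{z:G(U'\setminus A,z+\mu(A))>t\}$. If one of these is empty, expand all remaining nodes by that $A$. Otherwise let $z^-$ be the largest left endpoint, attained by $A^-$, and let $z^+$ be the smallest right endpoint, attained by $A^+$. Treat a node with log-ratio $z$ by the first rule that applies:

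- If $z\le z^--\sigma$, expand it by $A^-$.
- If $z\ge z^++\sigma$, expand it by $A^+$.
- If $z^-+\sigma<z<z^+-\sigma$, call it *robust*. Then $[z-\sigma,z+\sigma]\subseteq I(U',t)$.
- Otherwise set it aside. These nodes lie in two half-open intervals of length $2\sigma$.

In each expansion, read the set in any fixed order and set aside the atypical outcomes. The typical outcomes have gain at most $t$ times their $0$-mass; call them *$t$-light*.

A split thus uses at most two small sets and sets aside $0$-mass at most $4\delta$. It leaves the robust nodes and at most two spread collections of $t$-light nodes.

*First split.* Split at level $t_1=2\Lambda/\delta$, and note that $t_1\le d$. We show that the robust nodes have excess at most $0$.

Normalize such a node and take a tree attaining $R_d(U',z)$. At each leaf whose path costs at most $2d$ and is typical, attach an optimal tree for allowance $d$ over the unused features. Now raise the overall allowance to $3d$.

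At each extended leaf $\pi$, at least $d$ units of allowance remain, so robustness shows that the loss falls by at least $t_1P_0(\pi)$. At each leaf of cost above $2d$, the loss falls by at least $dP_0(\pi)\ge t_1P_0(\pi)$. The other leaves have total probability at most $\beta\le\frac12$, and their loss does not rise. Hence
$$R_{3d}(U',z)\le R_d(U',z)-\Lambda/\delta .$$
The normalized mass is at most $1/\delta$, so this saving pays the fee, and $\Delta(U',\emptyset,z)\le0$.

*Second split.* Split each $t_1$-light collection at level $\delta\Lambda$. By (b), all the resulting $\delta\Lambda$-light nodes together have excess at most $\delta\Lambda$.

Consider the robust nodes of one such split, and let $z_{\min}$ and $z_{\max}$ be their extreme log-ratios. Set aside those in $[z_{\min},z_{\min}+H\sigma)$ or $(z_{\max}-H\sigma,z_{\max}]$, which have $0$-mass at most $2\delta$. If any node remains, both $[z_{\min},z_{\min}+H\sigma]$ and $[z_{\max}-H\sigma,z_{\max}]$ lie in $I(U',\delta\Lambda)$. Take $B$ from Lemma 2 for the first interval, and $B'$ for the second.

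At a remaining node $z$, use $B$ if $\rho(z)=\rho_1(z)$, and $B'$ otherwise. Even if we pay the fee after every outcome, the normalized loss is at most
$$\rho(z)-M\Lambda+\Lambda/\delta=\rho(z)-t_1\le R_d(U',z),$$
where the last step holds because the node is $t_1$-light. So its excess is at most $0$.

We have used $N$ and at most ten small sets. The $0$-mass set aside is at most $4\delta+2(4\delta+2\delta)=16\delta$. ∎

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there are $\eta,K>0$, depending only on $\varepsilon$, with the following property. If $\Lambda\le\eta d$, then for every $U$ and every finite collection $\mathcal X$ of states, some $S\subseteq U$ with $c(S)\le Kd$ satisfies*
$$\sum_{x\in\mathcal X}\Delta(U,S,x)\le\varepsilon\Lambda\sum_{x\in\mathcal X}|x|.$$

*Proof.* Scale the total mass to 1, and let $\delta=\varepsilon/34$. Apply Lemma 3. Apply it again to $\mathcal Y$ and the unused features, with the two classes exchanged. Let $S$ be the union of the two sets obtained. The second remainder has mass at most $16\delta$ in each class, so by (b) its excess is at most $32\delta\Lambda$. The total is at most $34\delta\Lambda$. ∎

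**Adding up the phases:** Fix $q\ge1$, and take $\eta$ and $K$ from Lemma 4 with $\varepsilon=3^{-q}/2$. Figure 1 gives the construction. It requires $\Lambda_i\le\eta d_i$ in every phase that is run, which we check in each application.

```
FixOrder( x: initial state; d: allowance; Λ: fee )
  U := all features;  active := {x}
  For i = 0, 1, 2, ... while some state is active
      d_i := 3^i d;   Λ_i := 3^(qi) Λ
      Choose S_i by Lemma 4 for (U, active, d_i, Λ_i)
      Append S_i to the order, and remove it from U
      Replace each active state by its successors under S_i
      Stop at each state y with ρ(y) ≤ R_{3 d_i}(U, y) + Λ_i |y|
```
Figure 1: The FixOrder construction.

Each $S_i$ is chosen for the whole collection of active states, so the resulting tree $T'$ follows a single order. No state survives a phase with $\Lambda_i\ge\max(u_0,u_1)$, so the construction ends.

Let $m_i$ be the active mass at the start of phase $i$. Let $\Phi_i$ be the sum of $\rho$ over the states already stopped, plus the sum of $R_{d_i}$ over the active states. Lemma 4 says that
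$$\Phi_{i+1}+\Lambda_im_{i+1}\le\Phi_i+\varepsilon\Lambda_im_i.$$
Since $\Lambda_i=2\varepsilon\Lambda_{i+1}$, summing over $i$ gives
$$\Phi_{\rm final}+\varepsilon\sum_{i\ge0}\Lambda_im_i\le\Phi_0+2\varepsilon\Lambda|x|.$$
A path whose last phase is $i$ costs at most $2K3^id$. Therefore the paths of $T'$ satisfy
$$\sum_\pi\Big[\rho(x^\pi)+\varepsilon\Lambda\Big(\frac{c(\pi)}{2Kd}\Big)^q|x^\pi|\Big]\le R_d(\mathcal F,x)+2\varepsilon\Lambda|x|.\tag{6}$$

**Matching an arbitrary tree:** Given positive weights $a_b$ and $v_b$, take $q=1$, $x=(v_0,v_1)$, $u_b=a_b/v_b$ and $\Lambda=\eta d$. Then $\Lambda_i=\eta d_i$ in every phase. Let $d\to0$ in (6). There are finitely many trees, so some tree $T'$ that follows an order satisfies
$$\sum_b\Big[a_b\,\mathrm{err}_b(T')+\frac{v_b}{C_0}\,\mathrm{cost}_b(T')\Big]\le\sum_b\big[a_b\,\mathrm{err}_b(T)+v_b\,\mathrm{cost}_b(T)\big]\tag{7}$$
for every tree $T$, where $C_0=12K/\eta$. By finiteness and continuity, this remains true when some weights or outcome probabilities are zero.

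Fix $T$. Consider the vectors $(\mathrm{err}_0,\mathrm{err}_1,\mathrm{cost}_0/C_0,\mathrm{cost}_1/C_0)$ of all trees that follow some order. Their convex hull contains a point that is coordinatewise at most the vector $(\mathrm{err}_0,\mathrm{err}_1,\mathrm{cost}_0,\mathrm{cost}_1)$ of $T$. Otherwise a separating hyperplane would give nonnegative weights that violate (7). By Carathéodory's theorem, this point is a mixture of at most five trees.

These five trees may follow different orders, which we merge. The *completion cost* of a feature in an order is the cost of the initial segment ending with it. Sort the features by their least completion cost over the five orders. An initial segment of cost $t$ in any of the five is contained in an initial segment of cost at most $5t$ in the merged order. So each tree can be simulated along the merged order, with the same predictions and at most five times the cost.

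**Matching all fixed-depth trees:** Fix a prior $x$, a moment $p\ge1$ and a budget $d$. Errors and expectations now refer to this prior. Let $T$ be a most accurate tree among those whose paths all cost at most $d$.

Given $\lambda>0$, take $q=2p$, $u_0=u_1=u$ and $\Lambda=u\lambda/\varepsilon$. Every fee used by FixOrder is at most $u\max(\lambda/\varepsilon,3^q)$, and we choose $u$ small enough that this is at most $\eta d$. Since $R_d(\mathcal F,x)\le u\,\mathrm{err}(T)$, inequality (6) gives
$$\mathrm{err}(T')+\lambda\,\mathbb E\big[(\mathrm{Cost}/2Kd)^{2p}\big]\le\mathrm{err}(T)+2\lambda,$$
where $\mathrm{Cost}$ is the random cost paid by $T'$. Again this extends to zero probabilities by continuity.

As $\lambda$ is arbitrary, we can repeat the separation argument in the plane and merge at most three orders. This yields a fixed-order policy that is at least as accurate as $T$ and satisfies
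$$\mathbb E\big[(\mathrm{Cost}/d)^{2p}\big]\le2(6K)^{2p}.$$

Do this for every $d=2^j$, $j\in\mathbb Z$, and let $t_j(F)$ be the completion cost of $F$ in the $j$th order. Sort the features by the key
$$\min_j\ 2^j\max\{1,\ t_j(F)/2^j\}^2 .$$
The features with key at most $t$ have total cost at most $\sum_{2^j\le t}\sqrt{t2^j}<4t$. So a run of cost $t'$ along the $j$th order can be simulated at cost at most $4\cdot2^j\max\{1,t'/2^j\}^2$. The $p$th moment of the simulated cost is at most $(4\cdot2^j)^p\big(1+2(6K)^{2p}\big)$. For an arbitrary budget $d$, use the $j$ with $d\le2^j<2d$.

We have now proved both results.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every two-class NB model with finitely many finite-valued features and positive costs, and every decision tree $T$, there is a fixed-order policy $\Pi$ with*
$$\mathrm{err}_b(\Pi)\le\mathrm{err}_b(T)\quad\text{and}\quad\mathrm{cost}_b(\Pi)\le C\,\mathrm{cost}_b(T)\qquad(b=0,1).$$
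*The policy randomizes among at most five trees, all following the same order.*

**Theorem 2.** *For each $p\ge1$ there is a constant $C_p$ with the following property. For every such model and every prior, there is one order such that, for every $d>0$, some policy along this order is at least as accurate as every tree whose paths cost at most $d$, and has $\mathbb E[\mathrm{Cost}^p]\le(C_pd)^p$.*

To recover the constant gap for threshold functions, let $P_0$ be any product distribution on bits with full support, and let $P_1(f)\propto P_0(f)\exp(\sum_iw_if_i)$. Any nonconstant threshold function of $\sum_iw_if_i$ is then the unique minimizer of some positive combination of $\mathrm{err}_0$ and $\mathrm{err}_1$. If $T$ computes this function, the policy of Theorem 1 must therefore compute it on every input as well.

## 4 Negative Results

Both examples below have unit costs, a $k$-valued *pointer* feature, and binary features $F_1,\dots,F_k$ that *fire* with probability $O(t)$. We fix $k\ge2$ and take $t$ sufficiently small. The tree has depth 2: it reads the pointer value $j$, then reads $F_j$, and predicts class 1 exactly when $F_j$ fires.

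Let $Z$ normalize the pointer weights given below. The *margin* of an event is
$$Z\cdot\big(\Pr[\text{event, class }1]-\Pr[\text{event, class }0]\big).$$
A classifier's accuracy is $\Pr[\text{class }0]$ plus $1/Z$ times the margin of the event on which it predicts 1.

**Worst-case cost cannot be preserved:** Give pointer value $j$ joint weight $4^j$ with class 0 and $2^j$ with class 1. Let $F_i$ fire with probability $t2^{-2i-1}$ in class 0 and $t2^{-i}$ in class 1, with all features independent given the class. The tree has margin $kt/2$.

Suppose a classifier sees only the pointer and a fixed set of $n$ other features. Outcomes with no firing have negative margin, and those with several firings contribute $O(t^2)$. The outcome with pointer $j$ in which only $F_i$ fires has margin
$$t\,(2^{j-i}-2^{2(j-i)-1})+O(t^2).$$
The leading term is nonpositive for $j>i$, and sums to at most $2t$ over $j\le i$. So the classifier's margin is at most $2nt+O(t^2)$. Any fixed-order policy as accurate as the tree must therefore sometimes read at least $k/4$ features.

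**One hidden bit makes the gap unbounded:** Split class 1 into two unobserved subclasses, and let the features be independent within each of the three groups. For class 0 and the two subclasses respectively, let

- pointer value $j$ have joint weights $\big(2,\ \cos(j/k),\ \sin(j/k)\big)$;
- $F_i$ fire with probabilities $t\,\big(\tfrac12\cos(1/k),\ \cos(i/k),\ \sin(i/k)\big)$.

The event "the pointer is $j$ and $F_i$ fires" has margin $t\big(\cos\frac{i-j}k-\cos\frac1k\big)$. This equals $t\gamma$ when $i=j$, where $\gamma=1-\cos\frac1k>0$, and is nonpositive otherwise. So the tree has margin $kt\gamma$.

Say that a tree *serves* $j$ if it reads $F_j$ on the instance with pointer $j$ and no firing. That instance has margin at most $\sqrt2-2+O(t)$. If $j$ is not served, it receives the same label as the instance with pointer $j$ in which only $F_j$ fires, and the two together have negative margin. Hence a tree that serves $n$ values has margin at most $nt\gamma+O(t^2)$.

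A policy as accurate as the depth-2 tree must therefore serve all $k$ values with probability $1-O(t)\ge\frac12$. Along a fixed order, serving all values takes at least $1+2+\dots+k$ tests, summed over the $k$ instances with no firing. Each of these instances has probability at least $1/(2k)$. The expected cost is thus at least $k/8$, while the tree pays 2.

## 5 Conclusion

**Extensions:** (1) FixOrder consults optimal adaptive risks, so it is not an efficient algorithm. We do not know whether such an order can be found in polynomial time. (2) Our constant is very large, and its best value is open. (3) The proof relies on the posterior being one-dimensional. The second example rules out three classes with arbitrary misclassification costs, but leaves open the case of several classes under 0/1 loss.

**Contributions:** Under the two-class NB assumption, the best next test can change many times as the posterior moves. We have shown that following these changes saves at most a constant factor in expected cost, compared with a fixed order and a randomized stopping rule that lose no accuracy. For a given prior, one order competes with the optimal trees of all depths. Branching can still save an unbounded factor when the budget must hold for every instance, or when a class contains hidden subtypes.
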